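# Tight black-box trade-offs between interrupted and completed subproblem solves in Lagrangian decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a dual decomposition method must solve its linear subproblems to optimality. The solver is a black box that is interrupted once it reaches a target value, and otherwise runs to completion. Consider normalized problems, one joint target for all blocks, and $T$ calls of which at most $r$ are completed. In unrestricted dimension the optimal dual error is $\Theta(T^{-(1-3^{-r})/2})$, with constants independent of $r$. Hence $\log_3\log(1/\epsilon)\pm O(1)$ completed calls are necessary and sufficient to retain the $O(\epsilon^{-2})$ total of exact solving. For linear objectives, fixed $r$ and dual dimension $d\ge20r^2$, the optimal error has order $\min_{0\le k\le r}T^{-(1-3^{-k})/2}(d/T)^{r-k}$. If instead each of $m\ge2$ blocks has its own target, then for general coupling subspaces in unrestricted dimension, $\Theta(\min\{m/\epsilon,\epsilon^{-2}\})$ synchronous calls must contain a completed solve. The upper bounds are deterministic. The lower bounds hold for randomized algorithms, linear objectives and finite constraint sets.

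## 1 Introduction and Background

We study dual solution approaches for the problem

$$\zeta:=\min\{f(x): Qx\in Z,\ x\in\operatorname{conv}(X)\}.\tag{1}$$

Here $X=\prod_{i=1}^mX_i$ is compact, $f(x)=\frac1m\sum_if_i(x_i)$ with each $f_i$ convex and continuously differentiable, $Q$ is block diagonal with blocks $Q_i$, and $Z$ is a linear subspace. We write $|\cdot|$ for the Euclidean norm, $\langle a,b\rangle=\frac1m\sum_ia_i^\top b_i$, and $\|\cdot\|$ for the norm of this inner product. The dual function is

$$\phi(\omega):=\min\{f(x)+\langle\omega,Qx\rangle:x\in\operatorname{conv}(X)\},\qquad\omega\in Z^\perp.$$

For linear $f$ this is the usual Lagrangian dual function over $X$. The *error* of a multiplier $\omega$ is $\zeta-\phi(\omega)$.

We assume that (1) is feasible, fix a solution $x^*$, and normalize the data as follows.

- **(A1)** Each $Q_iX_i$ has diameter at most 1.
- **(A2)** For $x,y\in\operatorname{conv}(X_i)$ and $\alpha\in[0,1]$, we have $|f_i(x)-f_i(y)|\le1$ and $f_i(x+\alpha(y-x))\le f_i(x)+\alpha\nabla f_i(x)(y-x)+\alpha^2/2$.
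- **(A3)** Some $\omega^*\in Z^\perp$ with $\|\omega^*\|\le1$ has $\phi(\omega^*)=\zeta$.

Rescaling $f$ and $Q$ gives these conditions whenever $\nabla f$ is Lipschitz and a dual solution exists.

The method SDM-GS-ALM of Boland, Christiansen, Dandurand, Eberhard and Oliveira [2] solves one linear subproblem over each $X_i$ exactly in every iteration, and then synchronizes the processors. Those authors expect exact solving to be wasteful and ask how far it can be relaxed. A mixed-integer solver often finds good points long before it proves optimality, so we count the proofs separately.

An algorithm knows $f$, $Q$, $Z$ and a point $x^0\in X$. It learns about $X$ only through *calls*, each of which specifies an arbitrary linear objective $c_i$ for every block. We consider two stopping rules.

**Joint target.** The call specifies a number $\tau$. If some $y\in X$ has $\frac1m\sum_ic_i^\top y_i\le\tau$, the solver returns an arbitrary such point and the call is *interrupted*. Otherwise it returns a minimizer and the call is *completed*. In parallel, this requires monitoring the sum of the incumbent values.

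**Separate targets.** Each block follows the same rule with its own $\tau_i\in[-\infty,\infty]$, so no monitoring is needed. The call is *completed* if at least one block's solve is, because all processors then wait for that proof.

A guarantee must hold for every solver that obeys the rule. Computation between calls is free.

Oracles with targets are well established. Bundle methods use them as descent targets [12], and lazy conditional gradient methods use them as weak separation oracles, where our completed calls are called negative. Braun, Pokutta and Zink [4] minimize a smooth convex function with $O(\log(1/\epsilon))$ negative calls. Applied to a quadratic penalty for (1), their method makes $O(\epsilon^{-2})$ calls in total. Lan, Pokutta, Zhou and Zink [8] treat saddle-point problems with $O(\epsilon^{-2})$ calls, including an exact solve in each of $O(1/\epsilon)$ outer iterations. Paing and Jacot [13] study a different model, in which the price of a call depends on its tolerance. We know of no published lower bound on the number of completed calls.

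With a joint target, we reduce the logarithm in [4] to a double logarithm and determine the whole trade-off. In unrestricted dimension, one, two or three completed calls require $\Theta(\epsilon^{-3})$, $\Theta(\epsilon^{-9/4})$ or $\Theta(\epsilon^{-27/13})$ calls in total. With separate targets, general $Z$ and $m\ge1/\epsilon$, interruption saves only a constant factor in the worst-case number of completed calls.

Several ingredients are borrowed. Counting steps by a fixed violation threshold appears in [14, 4]. Search with few permitted overshoots is the egg-dropping puzzle, and a double logarithm arises for a related reason in posted pricing [7]. Hidden sign vectors are a standard source of oracle lower bounds [11, 3], as are chains divided between two parties [1, 15].

Section 2 develops two procedures that each use one completed call. Section 3 constructs hard instances and proves the trade-offs (Propositions 1 and 2). Section 4 treats separate targets (Proposition 3), and Section 5 concludes.

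## 2 Two approaches with one completed call

This section and the next use a joint target. Let $0<\delta\le\Delta\le2$. A *$(\Delta,\delta)$-phase* receives a number $U\in[\zeta,\zeta+\Delta]$, stops at its first completed call, and returns $\omega\in Z^\perp$ and a number $b$ with

$$\zeta-\delta\le b\le\phi(\omega).$$

Phases can be chained. The first takes $U=f(x^0)+1$ and $\Delta=2$, and each passes $b+\delta\in[\zeta,\zeta+\delta]$ to the next.

Let $\Pi$ be the orthogonal projection onto $Z$, and set $R(x)=Qx-\Pi Qx$. By (A1), $\|R(x)\|\le\|Qx-Qx^*\|\le1$ on $\operatorname{conv}(X)$. Put

$$P(x)=f(x)+\frac{1}{2\delta}\|R(x)\|^2,\qquad C=1+\frac1\delta\le\frac3\delta.$$

> **Algorithm 1.** Start from $x=x^0$ and repeat:
> 1. Set $\omega=R(x)/\delta$ and $g=\max\{P(x)-U,\delta/2\}$.
> 2. Call the solver on the affine function $\ell(y)=f(x)+\nabla f(x)(y-x)+\langle\omega,Qy\rangle$ with target $P(x)-g$, obtaining $y$.
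> 3. If the call is completed, return $\omega$ and $b=\ell(y)$. Otherwise set $x\leftarrow x+(g/C)(y-x)$.

This is a short-step form of the SDM-GS iteration of [2], centered at the zero multiplier. The completed call plays the role of a serious step.

**Lemma 1.** *Algorithm 1 is a $(\Delta,\delta)$-phase with at most $68\Delta/\delta^3$ calls.*

*Proof.* By (A3), $f(x)\ge\zeta-\|R(x)\|$. Together with (A2) this gives

$$\zeta-\delta/2\le P(x)\le\zeta+C,$$

so $g\le C$. The target equals $\min\{U,P(x)-\delta/2\}$. At a completed call, $b$ exceeds the target, and convexity gives $b\le\phi(\omega)\le U$. Hence $b>P(x)-\delta/2\ge\zeta-\delta$.

At an interrupted call, $\nabla P(x)(y-x)=\ell(y)-\ell(x)\le-g$, because $\ell(x)\ge P(x)$. By (A1) and (A2), the step lowers $P$ by at least $g^2/(2C)$.

While $h=P(x)-U$ remains at least $\delta/2$, each step raises $1/h$ by at least $1/(2C)$. So at most $4C/\delta+1$ steps start with $h\ge\delta/2$. Afterwards $P$ can fall by at most $\Delta+\delta$, which allows at most $8C(\Delta+\delta)/\delta^2$ steps. The number of calls is at most $12/\delta^2+2+48\Delta/\delta^3\le68\Delta/\delta^3$. ∎

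For small dual dimension we use a level method [9] that queries centroids [10]. Let $f$ be linear and let $B$ be the unit ball of $Z^\perp$.

> **Algorithm 2.** Start from the constant model $M\equiv U$ and repeat:
> 1. Set $\tau=\max_BM-\delta$, and let $\omega$ be the centroid of $S=\{\omega'\in B:M(\omega')\ge\tau\}$.
> 2. Call the solver on $f(y)+\langle\omega,Qy\rangle$ with target $\tau$, obtaining $y$.
> 3. If the call is completed, return $\omega$ and $b=\phi(\omega)$. Otherwise set $M\leftarrow\min\{M,f(y)+\langle\cdot,Qy\rangle\}$.

**Lemma 2.** *If $f$ is linear and $d=\dim Z^\perp\ge1$, Algorithm 2 is a $(\Delta,\delta)$-phase with at most $1+5d(\Delta/\delta+\ln(2/\delta))$ calls.*

*Proof.* Since $M\ge\phi$, we always have $\tau\ge\zeta-\delta$. This proves correctness, and shows that $\tau$ falls by at most $\Delta$ in total.

Suppose that an interrupted call lowers $\tau$ by $s\ge0$. We claim that

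$$\operatorname{vol}S_{\rm new}\le(1-1/e)\,e^{2ds/\delta}\operatorname{vol}S_{\rm old}.\tag{2}$$

For a concave function with maximum $M^*>\tau$, the superlevel set at $\tau-s$ lies in a homothetic copy of the one at $\tau$, with ratio $1+s/(M^*-\tau)$. If $s\ge\delta/2$, apply this to the old model. The volume grows by a factor at most $e^{ds/\delta}\le e^{-1/2}e^{2ds/\delta}$, which gives (2).

If $s<\delta/2$, the new model has maximum above $\tau+\delta/2$. The new affine piece is then nonconstant, and it is at most $\tau$ at the centroid. By Grünbaum's theorem [5], a halfspace whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. Applying the homothety to the new model now gives (2).

The model is 1-Lipschitz, so $S$ always contains a copy of $B$ scaled by $\delta/2$. After $n$ interrupted calls, (2) therefore gives $(\delta/2)^d\le(1-1/e)^ne^{2d\Delta/\delta}$, and the bound follows. ∎

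## 3 Main trade-offs

### 3.1 The hard instances

The instances consist of tiers, each a descending list of cost levels with random length. The last level of a tier hides all later tiers until its signs are known. An algorithm must either learn the signs of many levels, or locate the last level by overshooting it. Overshooting costs a completed call.

Fix $r\ge1$, positive numbers $\delta_0,\dots,\delta_r$ and positive integers $d_1,\dots,d_r$ with

$$\delta_0\le\tfrac12,\qquad\delta_{j-1}\ge5\delta_j,\qquad\sum_{j=1}^r\delta_j\sqrt{d_j}\le\tfrac1{20}.\tag{3}$$

Set $\delta_{r+1}=\delta_r/80$ and $d_{r+1}=4$. For $1\le j\le r+1$, set $K_j=\lfloor\delta_{j-1}/(5\delta_j)\rfloor$ and $\lambda_j=(\delta_j\sqrt{d_j})^{1/2}$. Then $K_{r+1}=16$ and $\sum_j\lambda_j^2\le1/16$.

Take $m=1$, $Z=\{0\}$, $x=(a,v)$, $f(x)=a$ and $Qx=v$. The space of $v$ has coordinate vectors $e_{j,c}$ for $j\le r+1$ and $c\le d_j$. Choose independently and uniformly lengths $N_j\in\{1,\dots,K_j\}$ and signs $\sigma_{j,h,c}\in\{\pm1\}$, for $h\le K_j$ and $c\le d_j$. Define costs by

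$$b_0=0,\qquad a_{j,h}=b_{j-1}+4\delta_j(K_j+1-h),\qquad b_j=a_{j,N_j}.$$

The intervals $[b_j,b_j+\delta_j]$ are nested, and every $a_{j,h}$ lies in $[0,\delta_0]$.

Let $A_j=\{0\}\cup\{(3\delta_j,\pm2\lambda_je_{j,c}):c\le d_j\}$. We define finite sets, called *items*, as Minkowski sums:

- $I_0=(\delta_0,0)+A_1+\dots+A_{r+1}$;
- $I_{j,h,c}=(a_{j,h},0)+A_1+\dots+A_{r+1}$, with the point $0$ of $A_j$ replaced by $(0,\sigma_{j,h,c}\lambda_je_{j,c})$.

Item $I_{j,h,c}$ belongs to *level* $h$ of *tier* $j$. The set $X$ is the union of $I_0$ and all items with $h\le N_j$, and $x^0=(\delta_0,0)$.

The *value* of an item is the minimum of the call's objective over it. The solver scans $I_0$ and then the other items of $X$ in lexicographic order. It selects the first item whose value meets the target or, if there is none, the first item of least value. It returns a best point of that item, with ties broken by a fixed rule.

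Consider an objective $\mu a+\omega^\top v$. If $\mu\le0$, a point of cost $3\delta_j$ is optimal in each $A_j$, with or without the replacement. Thus $I_0$ is optimal and is selected. Otherwise we scale to $\mu=1$ and put

$$y_{j,c}=\lambda_j\omega_{j,c},\qquad M_j=3\delta_j-2\max_c|y_{j,c}|,\qquad W=\sum_j\min\{0,M_j\}\le0.$$

Then $I_0$ has value $W+\delta_0$, and $I_{j,h,c}$ has value $W+a_{j,h}+g$, where

$$g=\min\{\sigma_{j,h,c}y_{j,c},M_j\}-\min\{0,M_j\}.$$

Checking the cases $M_j\ge0$ and $M_j<0$ shows that

$$-2\delta_j\le g\le\delta_j,\qquad\text{and}\qquad g\le0\ \text{ if }\ \sigma_{j,h,c}\omega_{j,c}\le0.\tag{4}$$

We say that $\omega$ *matches* level $h$ of tier $j$ if $\sigma_{j,h,c}\omega_{j,c}>0$ for all $c$.

**Lemma 3.** *The instance is feasible and satisfies (A1)–(A3). A multiplier that does not match the last level of tier $r+1$ has error at least $\delta_{r+1}$.*

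*Proof.* The point $x^0$ is feasible. Every point has $|v|\le2(\sum_j\lambda_j^2)^{1/2}\le1/2$ and $0\le a\le\delta_0+3\sum_{j\ge1}\delta_j\le1$. This gives (A1) and (A2).

By (4), $\phi\le b_{r+1}+\delta_{r+1}$ everywhere, and $\phi(\omega)\le b_{r+1}$ if $\omega$ does not match the last level of tier $r+1$.

Define $\omega^*$ by $y_{j,c}=\delta_j\sigma_{j,N_j,c}$. Then $|\omega^*|^2=\sum_j\lambda_j^2\le1$ and $W=0$. Items in the last level of tier $j$ have value $b_j+\delta_j$, and its other items have value at least $b_j+3\delta_j$. The nesting of the intervals gives $\phi(\omega^*)=b_{r+1}+\delta_{r+1}$. By linear programming duality, this maximum equals $\zeta$. ∎

**Lemma 4.** *Let an algorithm make at most $T$ calls on this random instance. The probability that at most $r$ calls are completed and the output has error less than $\delta_r/80$ is at most*

$$\frac18+\sum_{j=1}^r\left(\frac{40T\delta_j}{d_j\delta_{j-1}}+2^{-d_j/2}\right).\tag{5}$$

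*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Say that a call *reaches* tier $j$ if $\mu>0$, no item before tier $j$ meets the target, and $\omega$ matches the last level of every earlier tier.

*Step 1: masking.* A call that does not reach tier $j$ selects an item before that tier, and its answer does not depend on which later items are present.

This is clear if $\mu\le0$ or an earlier item meets the target. Otherwise $\omega$ fails to match the last level of some tier $i<j$. By (4), an item of that level has value at most $W+b_i$. Every item of a tier $i'>i$, whether or not it is in $X$, has value at least $W+b_{i'-1}+2\delta_{i'}>W+b_i$. Such an item cannot be selected.

*Step 2: a comparison run.* Let $\mathcal R_j$ be the run on the instance consisting of $I_0$, the actual tiers before $j$, and all $K_j$ levels of tier $j$. Allow it at most $T$ calls. Abort it after the scan of the first completed call that reaches tier $j$. This run does not depend on $N_j$.

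Condition on the earlier tiers, and reveal the signs of tier $j$ only when $\mathcal R_j$ needs them. By Step 1, only calls that reach tier $j$ matter. When their scan arrives at an item with an unrevealed sign, skip the item if neither sign would meet the target. Otherwise reveal the sign, in which case the scan stops with probability at least $1/2$. The expected number of revealed signs is thus at most $2T$, and the unrevealed signs remain independent and uniform.

Let $B_h$ be the event that some call reaching tier $j$ scans past level $h$, and that the first such call matches level $h$. When that scan leaves level $h$, its multiplier is already fixed. If at most $d_j/2$ signs of the level have been revealed, a match has conditional probability at most $2^{-d_j/2}$. The expected number of levels with more revealed signs is at most $4T/d_j$. Since $N_j$ is uniform and independent of these events,

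$$\Pr(B_{N_j})\le\frac{4T}{d_jK_j}+2^{-d_j/2}\le\frac{40T\delta_j}{d_j\delta_{j-1}}+2^{-d_j/2}.\tag{6}$$

*Step 3: each tier consumes a completed call.* In the actual run, let $t_j$ be the first call that reaches tier $j$, or $\infty$ if there is none. Then $t_1\le\dots\le t_{r+1}$. For $j\le r$, let $E_j$ be the event that $t_{j+1}<\infty$ and no call in $[t_j,t_{j+1})$ is completed.

Suppose that $E_j$ occurs. By Step 1, the calls before $t_j$ have the same answers as in $\mathcal R_j$. The calls in $[t_j,t_{j+1})$ are interrupted no later than level $N_j$ of tier $j$, so their answers also agree. Hence call $t_{j+1}$ occurs in $\mathcal R_j$. There it is the first call reaching tier $j$ that scans past level $N_j$, and it matches that level. So $\Pr(E_j)$ is bounded by (6).

*Step 4: the last tier.* Suppose that no $E_j$ occurs and at most $r$ calls are completed. If $t_{r+1}<\infty$, all $r$ completed calls precede it. In every case, no call reaching tier $r+1$ is completed, so the actual run equals $\mathcal R_{r+1}$.

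Let $H$ be the deepest level of tier $r+1$ scanned in $\mathcal R_{r+1}$ by a call reaching that tier, with $H=0$ if there is none. In the present situation $H\le N_{r+1}$. By independence, $\Pr(N_{r+1}=H)\le1/16$. If $N_{r+1}>H$, the four signs of the last level are unrevealed, and the output matches them with probability at most $1/16$. Lemma 3 and a union bound give (5). ∎

**Remark 1.** Add a second block $X_2=\{0\}$ and let $Z$ be the consensus subspace. The instance becomes a two-stage program with two scenarios, and all errors are halved. The lower bounds of this section therefore hold for such programs.

### 3.2 Matching bounds

For an integer $T\ge1$, put $\epsilon_j=T^{-(1-3^{-j})/2}$. Then

$$\epsilon_0=1,\qquad\epsilon_{j-1}=T\epsilon_j^3,\qquad\epsilon_{j-1}/\epsilon_j=T^{3^{-j}}.$$

**Proposition 1.** *Assume (A1)–(A3) and a joint target, with no restriction on the dimension. There is an absolute constant $c>0$ such that, for all $r,T\ge1$:*

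1. *A deterministic algorithm attains error at most $\epsilon_r$ with at most $182T$ calls, at most $r$ of them completed.*
2. *For every randomized algorithm with at most $T$ calls, at most $r$ of them completed, there is an instance with linear $f$ and finite $X$ on which the error is at least $c\epsilon_r$ with probability greater than $1/2$.*

*Proof.* For part 1, set $\delta_j=2^{r-j}\epsilon_j$, so that $\delta_0\ge2$. Chain Algorithm 1 with accuracies $\delta_1,\dots,\delta_r$, omitting those greater than 2. By Lemma 1, phase $j$ makes at most $68\delta_{j-1}/\delta_j^3=136\cdot4^{j-r}T$ calls. The sum is at most $182T$.

For part 2, suppose first that $T^{3^{-r}}\ge10$. Choose

$$\delta_j=\frac{2^{j-r}\epsilon_j}{4000},\qquad d_j=\lceil2^{r-j+10}\epsilon_j^{-2}\rceil.$$

Then $\delta_{j-1}\ge5\delta_j$ and $\delta_j\sqrt{d_j}\le2^{(11+j-r)/2}/4000$, so (3) holds. Also

$$\frac{40T\delta_j}{d_j\delta_{j-1}}=\frac{80}{d_j\epsilon_j^2}\le\frac{80}{1024}\,2^{j-r},$$

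and $\sum_j2^{-d_j/2}<0.01$. Thus (5) is less than $1/2$, and Lemma 4 applies.

If $T^{3^{-r}}<10$, then $\epsilon_r\le4T^{-1/2}$, and the classical bound in Lemma 6 of the appendix applies. ∎

For small $\epsilon$, the optimal number of calls is therefore

$$\Theta\big(\epsilon^{-2-2/(3^r-1)}\big),$$

uniformly in $r$. This is $O(\epsilon^{-2})$ exactly when $r\ge\log_3\log(1/\epsilon)-O(1)$.

To include the dimension, define

$$\mathcal E_r(T,d)=\min_{0\le k\le r}T^{-(1-3^{-k})/2}\,(d/T)^{r-k}.$$

**Proposition 2.** *Assume (A1)–(A3), a joint target, linear $f$, and $1\le\dim Z^\perp\le d$. There are constants $C_r,c_r>0$, depending only on $r$, such that for all $T\ge1$:*

1. *A deterministic algorithm attains error at most $\mathcal E_r(T,d)$ with at most $C_rT$ calls, at most $r$ of them completed.*
2. *Let $d\ge20r^2$. For every randomized algorithm with at most $T$ calls, at most $r$ of them completed, there is an instance with finite $X$ on which the error is at least $c_r\mathcal E_r(T,d)$ with probability greater than $1/2$.*

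*Proof.* Put $\theta=T/d$. For part 1, let $k$ attain the minimum. Run $k$ phases of Algorithm 1 with accuracies $\epsilon_1,\dots,\epsilon_k$. Each makes at most $136T$ calls.

If $k<r$, comparison with the index $k+1$ gives $\theta\ge T^{3^{-k-1}}\ge T^{3^{-r}}$. Continue with $r-k$ phases of Algorithm 2, with accuracies $\epsilon_k/\theta,\dots,\epsilon_k/\theta^{r-k}$. Each of these accuracies $\delta$ is at least $T^{-r}$, so $\ln(1/\delta)\le r3^r\ln\theta$. By Lemma 2, each phase makes $O(r3^rd\theta)=O(r3^rT)$ calls.

For part 2, let $F(\gamma)=(\gamma/T)^{1/3}$ and $G(\gamma)=\gamma/\theta$. Define $\gamma_0=1$ and $\gamma_j=\min\{F(\gamma_{j-1}),G(\gamma_{j-1})\}$. Both maps are increasing and $\gamma_1\le1$, so the sequence is nonincreasing. By its definition,

$$\frac{\gamma_{j-1}}{\gamma_j}\min\{d,\gamma_j^{-2}\}\ge T.\tag{7}$$

We claim that $\gamma_r\ge\mathcal E_r(T,d)$. If $\theta<1$, then $\gamma_r=\epsilon_r$. If $\theta\ge1$, then $F\circ G\ge G\circ F$. Applying all copies of $F$ first therefore cannot increase the composition that defines $\gamma_r$, which proves the claim.

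Now let $A=1000r^2$ and choose

$$\delta_j=A^{-j-1}\gamma_j,\qquad d_j=6r+\left\lfloor\frac{\min\{d,\gamma_j^{-2}\}}{2r}\right\rfloor.$$

Since $\delta_j\sqrt{d_j}\le A^{-j-1}\sqrt{7r}$, condition (3) holds. The dual dimension is at most $4+6r^2+d/2\le d$. By (7), expression (5) is at most $1/8+80r^2/A+r2^{-3r}<1/2$. Lemma 4 gives the result with $c_r=A^{-r-1}/80$. ∎

For example, with one completed call and $d\ge20$, the optimal number of calls for small $\epsilon$ is $\Theta(\min\{\epsilon^{-3},d/\epsilon\})$.

## 4 Parallelization with separate targets

With separate targets, an algorithm could try to make many blocks complete their solves in the same call. The next instance prevents this by making the times of completion unpredictable.

**Lemma 5.** *Let $m\ge2$, $0<\epsilon\le1/1300$ and $k=\lfloor1/(1300\epsilon)\rfloor$. Suppose that a randomized algorithm with separate targets makes at most $T$ calls, with $T$ independent of the dimension. Suppose also that it attains error at most $\epsilon$ with probability at least $1/2$ on every $m$-block instance satisfying (A1)–(A3). Then on some instance with linear $f$ and finite $X$, its expected number of completed calls is at least $\min\{mk,k^2\}/400$.*

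*Proof.* *Step 1: the instance.* Form $\lfloor m/2\rfloor\ge m/3$ pairs of blocks, and make any remaining block trivial. Points are $(a,v)$, with $f_i=a$ and $Q_i(a,v)=v$. In each pair, $Z$ requires the two vectors $v$ to sum to zero, so both blocks have the same dual multiplier. The pairs are generated independently, as follows.

For $j,t\in\{1,\dots,k\}$ and $b\in\{1,2\}$, take directions $u_j$ and $v_{j,b,t}$. Each is uniform on $\{\pm D^{-1/2}\}^D$ in its own group of $D$ coordinates, so the directions are orthonormal. With $\vartheta=1/(8k^3)$, define

$$p_0=(1/k,0),\qquad p_j=(0,u_j/\sqrt k),$$

$$L_j=p_j-p_{j-1}+((k+1)\vartheta,0),\qquad Y_{j,b,t}=(t\vartheta,v_{j,b,t})-p_{j-1}.$$

Give each $j$ an independent uniform owner in $\{1,2\}$. Let $P_{b,j}$ be the sum of the $L_{j'}$ with $j'\le j$ that are owned by $b$. For each $(j,b)$, toss $k$ independent coins that fail with probability $1/k$. Let $N_{j,b}$ count the successes before the first failure, with $N_{j,b}=k$ if none fails.

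Fix a finite set $V$ whose convex hull lies between the centered balls of radii 3 and 4. Block $b$ lists the *wall* $\{9\}\times V$, then the origin, then *episodes* $j=1,\dots,k$. Episode $j$ lists the *decoys* $P_{b,j-1}+Y_{j,b,t}$ for $t=1,\dots,N_{j,b}$, followed by $P_{b,j}$ if $b$ owns $j$. The solver returns the first point meeting the target, or else the first optimal point. We take $x^0=0$.

Points outside the wall have $|a|\le1$ and $|v|\le2$. So a wall point minimizes $\mu a+\omega^\top v$ if $\mu\le0$, or if $\mu=1$ and $|\omega|\ge10$.

Let $\omega^*$ have coefficient $k^{-1/2}$ on each $u_j$ and $1/k$ on each $v_{j,b,t}$. It has norm $\sqrt3$ and gives every point a nonnegative value. Since the origin is feasible, $\zeta=0$ and $\omega^*$ is optimal. Dividing $Q$ by 10 and $f$ by 100 gives (A1)–(A3) and divides errors by 100. We work before this scaling, where the required error is less than $1/(12k)$.

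*Step 2: an idealized run.* Each pair has a current episode $j$, initially 1, and is *finished* when $j=k+1$. The wall, the origin and the earlier episodes are *exposed*. A block of an unfinished pair is *probed* if no exposed point meets its target.

At a probe we inspect the next coin, and expose the next decoy if the coin succeeds. If it fails, or if all $k$ coins have already been used, the list of decoys *ends*. We then inspect the owner, and expose $P_{b,j}$ if the owner is $b$. The idealized solver scans only exposed points. After the call, each pair in which a list ended exposes its entire episode and advances.

Unexposed directions are independent of the history. Let $\mathcal G$ be the event that $|\omega^\top u|\le\vartheta/3$ for every direction $u$ unexposed when $\omega$ is chosen. Here $\omega$ ranges over the block objectives (scaled to $\mu=1$) and the output multipliers that have $|\omega|\le10$. Hoeffding's inequality gives

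$$\Pr(\mathcal G^c)\le6mk^2(T+1)e^{-\vartheta^2D/1800}.$$

Choose $D$ so that this is at most $1/(400(T+1))$.

On $\mathcal G$ the actual and idealized runs agree. The exposed points form an initial segment of each list, so only probes at which no wall point is optimal need checking. At such a probe, the values of the previously unexposed points of episode $j$ increase along the list. Indeed, their costs increase by at least $\vartheta$, while each new direction contributes at most $\vartheta/3$ in absolute value. For $j'>j$, every $L_{j'}$ and $Y_{j',b,t}$ has value at least $\vartheta/3$. Points of later episodes thus have larger value than $P_{b,j}$, which is exposed or belongs to episode $j$. Hence every point left unexposed by the probe has larger value than an earlier exposed point, and is not returned.

*Step 3: many episodes must end.* In an unfinished pair, $u_k$ is unexposed. On $\mathcal G$, if the output has $|\omega|\le10$, the two block minima sum to at most the value of $P_{1,k}+P_{2,k}$. This value is at most

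$$\vartheta/3-1/k+k(k+1)\vartheta\le-1/(2k).$$

If $|\omega|>10$, the wall gives the same bound. Every other pair contributes at most zero. So the error is at least $1/(12k)$ unless half of the pairs finish. In the idealized run, half of them therefore finish with probability at least $1/4$. The expected number of ended episodes is at least $mk/24$.

*Step 4: counting completed calls.* Let $n_s\le m$ be the number of coins inspected at probes in call $s$. It is determined before these coins are seen. An episode ends through a failed coin or after $k$ successful ones, so

$$\frac{mk}{24}\le\frac2k\,\mathbb E\sum_sn_s.$$

If some coin fails in call $s$, consider the first block where this happens. With probability $1/2$ it is not the owner, and then its solve is completed. Given the past, call $s$ is therefore completed with probability at least

$$\tfrac12\big(1-(1-1/k)^{n_s}\big)\ge\frac{n_s}{2(k+m)},$$

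where we used $1-e^{-x}\ge x/(1+x)$. The idealized run has at least $mk^2/(96(k+m))\ge\min\{mk,k^2\}/192$ completed calls in expectation. Passing to the actual run loses at most $T\Pr(\mathcal G^c)\le1/400$. Some fixed instance attains the resulting bound. ∎

**Proposition 3.** *Let $m\ge2$ and $0<\epsilon\le1/1300$. Assume (A1)–(A3) and separate targets, with $Z$ and the dimension unrestricted. Consider algorithms that attain error $\epsilon$ with probability at least $1/2$, using a number of calls bounded independently of the dimension. Their optimal worst-case expected number of completed calls is*

$$\Theta\big(\min\{m/\epsilon,\ \epsilon^{-2}\}\big).$$

*A deterministic algorithm attains this order with $O(\epsilon^{-2})$ calls in total.*

*Proof.* The lower bound is Lemma 5. For $m\le\lceil3/\epsilon\rceil$, the upper bound is Lemma 7 of the appendix with $N=\lceil3/\epsilon\rceil$. For larger $m$, set all targets to $-\infty$, which simulates any call with a joint target. Proposition 1 with $r$ large then gives $O(\epsilon^{-2})$ calls. ∎

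## 5 Conclusion and future work

In the black-box model, the possible savings from interrupting subproblems depend on how the solvers are stopped. With a joint target, a doubly logarithmic number of completed calls preserves the optimal dimension-free total, and the price of every smaller budget is determined up to a constant. With separate targets, general $Z$ and $m\ge1/\epsilon$, the worst case requires $\Omega(\epsilon^{-2})$ completed calls, the same order as exact solving.

Some limitations remain. The constants in Proposition 2 depend on $r$, and we have not determined that dependence. For $m>2$, the instances of Lemma 5 couple the blocks in pairs, so the lemma does not cover the consensus subspace of two-stage programs. Finally, these are worst-case counts of calls, and we have not measured running times with actual mixed-integer solvers.

## Appendix A. Technical lemmas

The first lemma is the classical bound of [11], proved by the sign-guessing argument of [3].

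**Lemma 6.** *For every randomized algorithm with at most $T$ calls, there is an instance satisfying (A1)–(A3), with linear $f$ and finite $X$, on which the error is at least $1/(16\sqrt T)$ with probability greater than $1/2$.*

*Proof.* Take $m=1$, $Z=\{0\}$, $n=16T$ and $\delta=1/(4\sqrt n)$. With uniform signs $\sigma_c$, let $X$ consist of the points $(a,v)=(0,\sigma_ce_c/4)$ and $(3\delta,\pm e_c/2)$ for $c\le n$. Let $f=a$, $Qx=v$ and $x^0=(3\delta,e_1/2)$. Then $\zeta=\delta$, attained by the unit vector $4\delta\sigma$. Moreover, $\phi(\omega)\le0$ unless $\omega$ matches all signs.

Let the solver always return an optimal point. For $\mu\le0$ it needs no signs. For $\mu>0$ it inspects them in order of decreasing $|\omega_c|$, up to the first mismatch. At most $2T$ signs are revealed in expectation. The output therefore matches all signs with probability at most $4T/n+2^{-n/2}<1/2$. ∎

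The second lemma concerns the alternating direction method of multipliers with lazy inner steps, in the spirit of [8]. Its error estimate follows the ergodic analysis of [6].

> **Algorithm 3.** Set $x=x^0$, $\omega^0=0$ and $z^0=\Pi Qx^0$. For $k=1,\dots,N$:
> 1. Activate all blocks. Put $F_i(x_i)=f_i(x_i)+(\omega_i^{k-1})^\top Q_ix_i+\frac12|Q_ix_i-z_i^{k-1}|^2$.
> 2. While $n\ge1$ blocks are active, set $g=\sqrt{m/n}/(2N)$ and make one call. Each active block has objective $\nabla F_i(x_i)(y_i-x_i)$ and target $-g$, and the others have target $+\infty$. Deactivate the blocks whose solves are completed. In the other active blocks, set $x_i\leftarrow x_i+(g/2)(y_i-x_i)$.
> 3. Set $x^k=x$, $z^k=\Pi Qx^k$ and $\omega^k=\omega^{k-1}+Qx^k-z^k$.
>
> Return $\bar\omega=\frac1N\sum_{k=1}^N\omega^k$.

**Lemma 7.** *Under (A1)–(A3), if $m\le N$, Algorithm 3 has error at most $3/N$. It makes at most $mN$ completed calls and at most $120N^2$ other calls.*

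*Proof.* Every completed call deactivates a block, which gives the first count. In one iteration, the values of $g$ at which the blocks are deactivated have mean at most $\frac1m\sum_{n=1}^m\sqrt{m/n}/(2N)\le1/N$.

Put $u^k=\omega^{k-1}+Qx^k-z^{k-1}=\omega^k+z^k-z^{k-1}$. By convexity, for all $y\in\operatorname{conv}(X)$,

$$f(y)+\langle u^k,Qy\rangle\ge f(x^k)+\langle u^k,Qx^k\rangle-1/N.$$

Let $z^*=Qx^*$, $s^k=\omega^k+z^k$ and $V_k=\|s^k-\omega^*-z^*\|^2$. Then $V_0\le2$. The orthogonality of $Z$ and $Z^\perp$ gives

$$2\langle u^k-\omega^*,Qx^k-z^*\rangle=V_k-V_{k-1}+\|s^k-s^{k-1}\|^2.$$

Combining these relations with $f(x^k)+\langle\omega^*,Qx^k\rangle\ge\zeta$, we obtain

$$f(y)+\langle u^k,Qy-z^*\rangle\ge\zeta-\tfrac1N+\tfrac12\big(V_k-V_{k-1}+\|s^k-s^{k-1}\|^2\big).\tag{8}$$

Average (8) over $k$. The mean of $u^k$ is $\bar\omega+(z^N-z^0)/N$, and both $\|z^N-z^0\|$ and $\|Qy-z^*\|$ are at most 1. Hence $\phi(\bar\omega)\ge\zeta-3/N$.

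Summing (8) with $y=x^*$ gives $V_N+\sum_k\|s^k-s^{k-1}\|^2\le4$. Now consider the augmented Lagrangian $f(x)+\langle\omega,Qx\rangle+\frac12\|Qx-z\|^2$. It starts at no more than $\zeta+3/2$ and ends at no less than $\zeta-V_N/2\ge\zeta-2$. Only the multiplier updates increase it, by $\sum_k\|\omega^k-\omega^{k-1}\|^2\le4$ in total.

Since $m\le N$, the step $g/2$ is at most 1, and each step lowers $F_i$ by at least $g^2/4$. A call that is not completed thus lowers the augmented Lagrangian by at least $(n/m)g^2/4=1/(16N^2)$. There are at most $7.5\cdot16N^2=120N^2$ such calls. ∎

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. NIPS (2015)
2. Boland, N., Christiansen, J., Dandurand, B., Eberhard, A., Oliveira, F.: A parallelizable augmented Lagrangian method applied to large-scale non-convex-constrained optimization problems. arXiv:1702.00526 (2017)
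3. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory 63 (2017)
4. Braun, G., Pokutta, S., Zink, D.: Lazifying conditional gradient algorithms. arXiv:1610.05120 (2016)
5. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10 (1960)
6. He, B., Yuan, X.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. 50 (2012)
7. Kleinberg, R., Leighton, T.: The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS (2003)
8. Lan, G., Pokutta, S., Zhou, Y., Zink, D.: Conditional accelerated lazy stochastic gradient descent. arXiv:1703.05840 (2017)
9. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. Math. Program. 69 (1995)
10. Levin, A.Y.: On an algorithm for the minimization of convex functions. Soviet Math. Dokl. 6 (1965)
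11. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. de Oliveira, W., Sagastizábal, C.: Level bundle methods for oracles with on-demand accuracy. Optim. Methods Softw. 29 (2014)
13. Paing, A., Jacot, A.: Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026)
14. Tsochantaridis, I., Joachims, T., Hofmann, T., Altun, Y.: Large margin methods for structured and interdependent output variables. J. Mach. Learn. Res. 6 (2005)
15. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NIPS (2016)
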